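\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MP}{\mathcal{MP}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reset}{{\curvearrowleft}}
\newcommand{\Vexp}{V_{\mathit{expert}}}

\title{A Short Proof of the Guarantees for Online Learning\\ of Non-Markovian Reward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent What an agent earns for an action may depend on what it did earlier. Such {\em non-Markovian} rewards can be described by a {\em Mealy machine}. Rens, Raskin, Reynouard and Marra gave a framework in which an agent learns this machine while acting in a known Markov decision process that it can reset. They proved that, with probability 1, the agent's mean payoff reaches any achievable value named by a domain expert.

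We give a simpler proof. It rests on one observation: a strategy that may end up below its own expected payoff can be improved by a single reset, and so is not optimal. The argument uses no product construction, no decomposition into strongly connected components and no limit theorem for Markov chains.
\end{abstract}

\section{\uppercase{Introduction}}

\noindent In a Markov decision process (MDP), the reward for a step is usually a function of that step alone. Many tasks do not fit this pattern. A courier, for instance, is paid at a door only if the right parcel was collected beforehand. A finite automaton can keep track of the relevant past, but when the automaton is unknown, the agent has to learn it from the rewards it receives.

Rens, Raskin, Reynouard and Marra \cite{rrrm20} do this with Angluin's $L^*$ algorithm \cite{a87}. Their agent forms a hypothesis about the automaton and computes the best expected mean payoff that the hypothesis promises. If the promise meets a value supplied by an expert, the agent plays an optimal strategy. If not, it plays at random. A wrongly predicted reward sends it back to learning. Their main result is that the agent almost surely obtains at least the expert's value, provided that this value is achievable \cite[Theorems 5.1 and 5.2]{rrrm20}.

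The delicate point is that the promise is an {\em expectation}, whereas the guarantee concerns {\em almost every run}. The original proof works in the product of the MDP with the hypothesis, and in a second product that also contains the true automaton and an error state. It uses the fact that all states of a strongly connected MDP have the same value, examines the bottom strongly connected components of three Markov chains, and applies the ergodic theorem inside such components.

Our contribution is to replace this analysis with one inequality, which compares the optimal strategy with the same strategy restarted once. The other ingredients are the monotone class theorem, a geometric waiting time, and Angluin's bound on the number of hypotheses. The original proof cites that bound; we include its short proof. We also show how to treat queries that the environment cannot produce, a case that \cite{rrrm20} does not discuss.

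\paragraph{Related Work}
The framework, both theorems and the outline of the second proof (poor hypotheses are refuted, and there are only finitely many) are due to \cite{rrrm20}, which builds on \cite{rr20}. That the optimal mean payoff of a strongly connected MDP can be obtained almost surely is well known; \cite{kpr18} achieves it even with unknown transition probabilities.

Improving a strategy by starting afresh is an established idea in stochastic games with prefix-independent objectives. The closest precedents for our argument are the switching strategy of Chatterjee \cite{c07} and the reset strategies of Gimbert and Horn \cite{gh08} and Gimbert and Kelmendi \cite{gk14}. Those strategies reset only their memory, so the value of the current state has to be tracked. Here the environment is reset as well, and a single number suffices. Our passage from finite-horizon events to all events is the one familiar from the zero-one laws of Kolmogorov and L\'evy.

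Gaon and Brafman \cite{gb20} and Xu et al.\ \cite{x19} prove convergence for other combinations of automata learning and reinforcement learning. Lemma~\ref{lm:random} is a standard fact about random exploration; compare \cite[Lemma 1]{x19}.

Section~\ref{sec:prelim} recalls the background, Section~\ref{sec:model} defines rewards and values, and Section~\ref{sec:framework} describes the framework. The new proof is in Sections~\ref{sec:first} and~\ref{sec:second}. Section~\ref{sec:scope} discusses the conventions used, and the last section concludes.

\section{\uppercase{Formal Preliminaries}}
\label{sec:prelim}

\noindent A {\em non-rewarding MDP} $M=\langle S,A,T,s_0\rangle$ has finite sets $S$ of states and $A$ of actions, and an initial state $s_0$. Action $a$ leads from $s$ to $s'$ with probability $T(s,a,s')$.

We use the {\em monotone class theorem} \cite[Theorem 3.4]{b95}: a family of sets that contains an algebra, and is closed under countable increasing unions and countable decreasing intersections, contains the $\sigma$-algebra generated by that algebra.

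A {\em Mealy machine} $\langle U,u_0,Z,\delta_u,\delta_r\rangle$ has a finite set $U$ of nodes, a start node $u_0$ and a finite alphabet $Z$. On reading $z$ at node $u$, it outputs the real number $\delta_r(u,z)$ and moves to $\delta_u(u,z)$.

The $L^*$ algorithm learns a target machine from {\em membership queries}, which ask for its outputs on a word. Let $f(w)$ be the target's last output on a nonempty word $w$. The algorithm keeps finite sets of words $P$ and $E$, initially $\{\epsilon\}$ and $Z$. It uses queries to fill a table with the rows $\mathit{row}(p)=(f(pe))_{e\in E}$ for $p\in P\cup PZ$. It makes two kinds of {\em repair}, where $p,q\in P$, $z\in Z$ and $e\in E$:
\begin{itemize}
\item if no word of $P$ has the same row as $pz$, it adds $pz$ to $P$;
\item if $\mathit{row}(p)=\mathit{row}(q)$ but $f(pze)\neq f(qze)$, it adds $ze$ to $E$.
\end{itemize}
When no repair applies, it forms a {\em hypothesis}. The nodes are the rows of the words of $P$, the start node is $\mathit{row}(\epsilon)$, and $z$ leads from $\mathit{row}(p)$ to $\mathit{row}(pz)$ with output $f(pz)$. If it is then given a {\em counter-example}, a word on which the hypothesis and the target have different outputs, it adds that word and its prefixes to $P$ and continues. Thus $P$ is always closed under prefixes.

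The next proposition is all we need about $L^*$, so any variant that satisfies it will do.

\begin{proposition}[Angluin \cite{a87}]
\label{prp:lstar}
If the target has $n$ nodes, then $L^*$ forms at most $n$ hypotheses and asks finitely many membership queries, whichever counter-examples it is given.
\end{proposition}
\noindent {\bf Proof}
Let $d$ be the number of distinct rows of words of $P$. Words leading to the same node of the target have the same row, so $d\leq n$. The number $d$ never decreases, and each repair increases it.

Suppose that $d$ is the same at two consecutive hypotheses. Then no repair was made in between, so $E$ and the set of rows are unchanged and the two hypotheses are equal. But by induction on length, a hypothesis reads each $p\in P$ with the correct outputs and ends in $\mathit{row}(p)$. So the second is correct on the counter-example to the first, a contradiction. Hence there are at most $n$ hypotheses and fewer than $n$ repairs, and only finitely many table entries are ever needed. \hfill$\blacksquare$

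\section{\uppercase{Modeling Rewards and Resets}}
\label{sec:model}

\subsection{An Example}
\noindent A prospector is assigned one of two mines by a fair coin. One mine pays 1 at every step and the other pays 0. If the assignment is final, the expected mean payoff is $1/2$, although no run earns $1/2$. Now allow the prospector to start over. Keeping the first mine is no longer optimal, because starting over once after a bad draw raises the expectation to $3/4$. A fee for starting over makes no difference in the long run. We shall see that such an improvement is available whenever the payoff can fall below its expectation.

\subsection{Reward Machines with a Reset Action}
\noindent Fix $M$ and add a {\em reset} action $\reset\notin A$, with $T(s,\reset,s_0)=1$ for all $s$. A {\em run} is an infinite sequence $s_0a_0s_1a_1\cdots$ of states and actions from $A\cup\{\reset\}$. A {\em history} is a finite prefix $s_0a_0\cdots s_k$ of a run. It is {\em feasible} if $T(s_i,a_i,s_{i+1})>0$ for all $i<k$.

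The agent knows $M$, a labeling function $\lambda:A\times S\to Z\uplus\{\mathit{null}\}$, a default reward $c$ and a reset reward $c_\reset$.

\begin{definition}[Mealy Reward Machine \cite{rrrm20}]
A \emph{Mealy reward machine} (MRM) is a Mealy machine over $Z$ that follows a run from $u_0$ and pays for each step. At node $u$, a step with action $a$ and successor state $s'$ is treated as follows.
\begin{itemize}
\item If $a=\reset$, the machine pays $c_\reset$ and returns to $u_0$.
\item If $\lambda(a,s')=\mathit{null}$, it pays $c$ and stays at $u$.
\item If $\lambda(a,s')=z\in Z$, it pays $\delta_r(u,z)$ and moves to $\delta_u(u,z)$.
\end{itemize}
\end{definition}

The {\em observation trace} of a reset-free history is the word formed by its non-null labels. A word is {\em realizable} if it is the observation trace of a feasible reset-free history.

\subsection{The Value of a Reward Machine}
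\noindent If an MRM $\cH$ pays $r_1,r_2,\ldots$ along a run $\rho$, the {\em mean payoff} is
\[
\MP_\cH(\rho)=\liminf_{k\to\infty}\frac1k\sum_{i=1}^k r_i .
\]
This function is bounded and measurable. A reset restarts both $M$ and $\cH$, and deleting finitely many rewards does not change the mean payoff. So for every history $h$ and run $\rho$,
\begin{equation}
\label{eq:forget}
\MP_\cH(h\,\reset\,\rho)=\MP_\cH(\rho).
\end{equation}

A {\em strategy} $\pi$ chooses an action, possibly at random, after each history. Together with $T$, it determines a probability measure $\PP^\pi$ on runs, with expectation $\EE^\pi$. This measure does not depend on which MRM pays the rewards. The {\em value} of $\cH$ is
\[
V_\cH=\sup_\pi\EE^\pi[\MP_\cH],
\]
and $\pi^*_\cH$ denotes any strategy that attains it. In \cite{rrrm20}, the value is written $V(\pi^*_\cH)$. As there, the framework obtains $\pi^*_\cH$ from a standard MDP planner \cite{p94}; how the planner works plays no part in the proof.

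\section{\uppercase{The Framework}}
\label{sec:framework}

\subsection{Flow of Operation}
\noindent Rewards are paid by an unknown MRM $\cR$ with $n$ nodes, and the expert supplies a number $\Vexp$. The agent of \cite{rrrm20} proceeds as follows, with ties broken in any fixed way.
\begin{enumerate}
\item {\em Learning.} Answer the queries of $L^*$ until it forms a hypothesis $\cH$.
\item {\em Exploration.} If $V_\cH<\Vexp$, reset and play the strategy $\pi_u$, which draws every action uniformly from $A\cup\{\reset\}$.
\item {\em Exploitation.} If $V_\cH\geq\Vexp$, reset and play $\pi^*_\cH$.
\item If, in step 2 or 3, a reward differs from the one predicted by $\cH$, then the observation trace since the last reset is a counter-example. Give it to $L^*$ and return to step 1.
\end{enumerate}

\subsection{Answering Membership Queries}
\noindent To answer a query $w$, the agent produces the observation trace $w$ after a reset and records the rewards. Two procedures are proposed in \cite{rrrm20}. {\it MIN} minimizes the expected number of steps until $w$ is produced. {\it MAX} repeats an attempt of maximal success probability, each attempt ending in success or in a reset. Both presuppose that $w$ is realizable. We assume this of all queries for now, and drop the assumption in Section~\ref{sec:scope}.

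\section{\uppercase{Proof of the Formal Guarantees}}

\noindent There are two guarantees to establish: {\bf (1)} a hypothesis that is exploited and never refuted delivers the value it promises, and {\bf (2)} if the expert's value is achievable, the agent settles on a hypothesis that promises at least that much.

\subsection{Playing $\pi^*_\cH$ Online}
\label{sec:first}

\begin{theorem}
\label{th:one}
Let $\cH$ be any MRM, and play $\pi^*_\cH$ with rewards paid by $\cR$. With probability 1, a counter-example to $\cH$ is found or $\MP_\cR=V_\cH$.
\end{theorem}
\noindent {\bf Proof}
Write $Y=\MP_\cH$ and $V=V_\cH$, and let $\PP$ and $\EE$ refer to $\pi^*_\cH$, so that $\EE[Y]=V$. On a run without a counter-example, $\cR$ and $\cH$ pay the same rewards. It therefore suffices to show that $Y=V$ almost surely.

Let $B$ be an event determined by the first $k$ steps, for some $k$. Consider the following strategy $\pi_B$: play $\pi^*_\cH$ for $k$ steps; if $B$ has occurred, reset and start $\pi^*_\cH$ afresh; otherwise carry on. By (\ref{eq:forget}), the fresh start has expected payoff $V$. No strategy does better than $V$, so
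\[
V\;\geq\;\EE^{\pi_B}[Y]\;=\;\EE[Y\one_{B^c}]+V\,\PP(B)\;=\;V+\EE[(V-Y)\one_B].
\]
That is,
\begin{equation}
\label{eq:key}
\EE[(V-Y)\one_B]\leq 0 .
\end{equation}

The events determined by finitely many steps form an algebra that generates all events. Since $Y$ is bounded, (\ref{eq:key}) is preserved under monotone limits of $B$. By the monotone class theorem, it holds for every event $B$. Taking $B=\{Y<V\}$ gives $Y\geq V$ almost surely, and $\EE[Y]=V$ forces equality almost surely. \hfill$\blacksquare$

\subsection{Reaching the Expert's Value}
\label{sec:second}

\noindent We first note that random play eventually tries every feasible history.

\begin{lemma}
\label{lm:random}
Let $h=s_0a_0\cdots s_k$ be a feasible history. Under $\pi_u$, from any state, a reset followed by $h$ occurs within a finite expected number of steps.
\end{lemma}
\noindent {\bf Proof}
Cut time into blocks of $k+1$ steps. Whatever happened earlier, a block consists of a reset followed by $h$ with probability
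\[
p=(|A|+1)^{-(k+1)}\prod_{i<k}T(s_i,a_i,s_{i+1})>0 .
\]
So the expected wait is at most $(k+1)/p$. \hfill$\blacksquare$

\begin{theorem}
\label{th:two}
Suppose that $\Vexp\leq V_\cR$. With probability 1, the agent forms at most $n$ hypotheses and exploits the last one, $\cH$, forever, and its whole run satisfies
\[
\MP_\cR=V_\cH\geq\Vexp .
\]
\end{theorem}
\noindent {\bf Proof}
Call each query, each exploration and each exploitation a {\em stage}. By Proposition~\ref{prp:lstar}, a run has finitely many stages, so its last stage never ends. There are only countably many histories after which a stage can begin, so we may condition on one of them and ignore events of probability 0.
\begin{itemize}
\item {\em A query ends almost surely.} {\it MIN} is on average no slower than $\pi_u$, to which Lemma~\ref{lm:random} applies. {\it MAX} repeats independent attempts with the same positive success probability.
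\item {\em An exploration ends almost surely.} Here $V_\cH<\Vexp\leq V_\cR$. Thus $\cH$ and $\cR$ pay differently on some feasible history, since otherwise every strategy would have the same expected payoff under both. By Lemma~\ref{lm:random}, $\pi_u$ plays this history, and so refutes $\cH$, unless it finds another counter-example first.
\end{itemize}
The endless stage is therefore almost surely the exploitation of a hypothesis $\cH$, and $V_\cH\geq\Vexp$ by step 3. This stage finds no counter-example, so by Theorem~\ref{th:one} its mean payoff is almost surely $V_\cH$. By (\ref{eq:forget}), applied to $\cR$, the whole run has the same mean payoff. \hfill$\blacksquare$

\subsection{Scope of the Guarantees}
\label{sec:scope}

\noindent The proof is now complete. We add three remarks on the setting.

\paragraph{The definition of mean payoff}
In \cite{rrrm20}, the kind of limit is not specified, and we followed \cite{kpr18} in taking the lower limit. The proofs use only that the payoff is a bounded measurable function of the rewards that satisfies (\ref{eq:forget}). They apply word for word to the upper limit, and to any other such payoff for which optimal strategies exist. If $\pi^*_\cH$ depends only on the current state and node of $\cH$, as in \cite{rrrm20}, the choice of limit is immaterial. The predicted rewards are then read off a finite Markov chain, so their averages converge almost surely (apply \cite[Theorem 1.10.2]{n97} in the closed class that the chain enters). We did not need this fact above.

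\paragraph{Unrealizable queries}
It is suggested in \cite{rr20} that such queries be answered arbitrarily. For Proposition~\ref{prp:lstar} to apply, however, all answers must come from one finite machine. A subset construction, as in \cite{x19}, ensures this.

Let the agent, who knows $M$, produce the longest realizable prefix of the query and pad the answer with zeros. Let $X_w\subseteq S$ be the set of last states of feasible reset-free histories with observation trace $w$. Then $w$ is realizable exactly when $X_w\neq\emptyset$, and $X_{wz}$ is determined by $X_w$ and $z$. The answers are thus those of the MRM $\cR'$ that runs $\cR$, keeps track of $X_w$, and outputs 0 whenever the updated set is empty. This machine has at most $n2^{|S|}$ nodes and pays the same as $\cR$ on all feasible histories. Taking $\cR'$ as the target of $L^*$ proves Theorem~\ref{th:two} without the realizability assumption, with $n2^{|S|}$ in place of $n$.

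\paragraph{Episodes}
The analysis in \cite{rrrm20}, like ours, concerns uninterrupted exploitation, although the pseudocode there resets after a fixed number $\ell$ of steps. With such resets the agent still settles on a hypothesis with $V_\cH\geq\Vexp$, because that part of the proof never looks at how a hypothesis is exploited. The claim about the payoff would be false, however. With one state, one action paying 1 and $c_\reset=0$, the value is 1 while the episodes earn $\ell/(\ell+1)$.

\section{\uppercase{Conclusion}}

\noindent We reproved the guarantees of \cite{rrrm20} by working directly with runs of the environment. The reset action does most of the work. It lets random play try every feasible history, and it offers a fresh start that an optimal strategy must match on almost every run.

The argument says nothing about how fast the average reward approaches its limit. Bounds on the reward lost along the way would require quantitative information about the MDP and the lengths of counter-examples, and are a natural next step.

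\end{document}
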